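\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\newcommand{\en}{\triangleright}
\newcommand{\ppp}[1]{\mathrm{P}_{#1}}
\newcommand{\Pall}{\mathrm{P}_1^{\mathrm{all}}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\lift}[1]{\langle #1\rangle}
\newcommand{\loss}{\operatorname{loss}}
\newcommand{\opt}{\operatorname{opt}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\Ppoly}{\mathsf{P/poly}}

\title{The Price of Rationality in Preference Revision}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent who ranks $n$ items receives new preference information and must give up some of its old comparisons. We ask whether this can be done in a way that is at once rational, efficient and close to minimal. We work in the model of Haret and Wallner, where the result is built from the new information and the direct comparisons of the old ranking, and we require the two supplementary AGM postulates. Our main result is an impossibility theorem: unless $\NP\subseteq\Ppoly$, for every $\varepsilon>0$, every such polynomial-time operator sometimes gives up more than $n^{1-\varepsilon}$ times as many direct comparisons as necessary. The exponent is optimal. The loss is caused by the supplementary postulates, since without them a factor of $O(\log n\log\log n)$ is attainable. We also give a way out. If all comparisons of the old ranking may be used and all are counted, then a polynomial-time operator satisfies the postulates and stays within a factor of $4$ of minimal change. If the old preference may be an arbitrary partial order, the impossibility returns.
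\end{abstract}

\section{Introduction}\label{sec:intro}

The theory of belief change rests on two ideas. One is that change should be \emph{minimal}: an agent keeps as much as it can. The other is that change should be \emph{rational}: the choices made in response to different inputs fit together, in the sense of the AGM postulates \cite{AGM85}. An artificial agent adds a third demand, namely that the change can be computed.

Haret and Wallner \cite{HW21} brought the first two ideas to preferences. In their model a ranking $\pi$ is revised by a partial order $o$ that must be accepted, and the agent decides which of the direct comparisons of $\pi$ survive. Their operators rank these comparisons by importance and keep them greedily. With a strict ranking this is fast and rational, and no discarded comparison could be put back. It can nevertheless be very wasteful.

\begin{example}\label{ex:waste}
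Let $\pi$ rank the items $1,\dots,8$ in this order, and let the agent care most about the comparison of $1$ over $2$. The new information says that $4,6,8$ are better than $1$, and that $2$ is better than $3,5,7$. Keeping $1$ over $2$ places $4,6,8$ above $3,5,7$, so the direct comparisons $(3,4)$, $(5,6)$ and $(7,8)$ are lost. Moving item $1$ to the bottom would have cost only $(1,2)$. With $n$ items, the same pattern loses about $n/2$ direct comparisons where one would do.
\end{example}

It is natural to look for a better operator. Exact minimization is a feedback arc set problem, but such problems have good approximation algorithms. The postulates, for their part, leave great freedom: the agent may order \emph{sets} of comparisons in any way at all. One might hope that some order is both close to cardinality and easy to optimize. We show that, under a standard complexity assumption, the behavior in Example~\ref{ex:waste} is essentially unavoidable.

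\paragraph{Contributions.}
Consider operators that build their result from $o$ and direct comparisons of $\pi$, and that satisfy the supplementary AGM postulates (postulates $\ppp{1}$ and $\ppp{34}$ below). Suppose that such an operator always loses at most $n^{1-\varepsilon}$ times the necessary number of direct comparisons. We prove that one call to it, together with polynomial advice, decides any problem in $\NP$ (Theorem~\ref{thm:main}). We assume no symmetry, no additive costs, and no representation by a preorder. Thus, unless $\NP\subseteq\Ppoly$, rationality, tractability and approximately minimal change are incompatible in this model, although any two of them can be had.

We then examine two extensions proposed in \cite{HW21}. When all comparisons of a ranking are usable and counted, greedy operators still lose a factor $\Omega(n)$, but an operator based on isotonic regression loses a factor of at most $4$ (Theorem~\ref{thm:iso}). When the initial preference may also be a partial order, the impossibility holds again (Corollary~\ref{cor:spo}).

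\paragraph{Related work.}
Preference change in the AGM style goes back at least to Hansson \cite{Han95}; our model is that of \cite{HW21}. Complexity results in belief change typically concern particular operators or schemes, such as cardinality-based revision \cite{EG92,Neb98,CPW18}. Our bound concerns all operators, in a language where consistency is easy to check. It cannot follow from inapproximability of the underlying optimization problem, which admits a factor of $O(\log n\log\log n)$ \cite{Sey95,ENSS98}.

The closest result in spirit is Camara's choice trilemma \cite{Cam22}, which shows that a computationally bounded agent choosing among lotteries can be better off violating the expected utility axioms. Those axioms supply a linear structure, whereas the AGM postulates are purely ordinal. In other settings, such as consumer theory, tractability places no additional restriction on rational behavior \cite{EGW11}.

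The closest results in technique are lower bounds for truthful mechanisms, where the Sauer--Shelah lemma is used to embed a hard problem non-uniformly in the range of an algorithm \cite{PSS08,DSS15}. We borrow this idea for our last step. There the algorithm is known to optimize social welfare over some range. Here the objective itself is unknown, and most of the work goes into finding a region where it behaves like cardinality.

Finally, deriving transitivity from choices among three options is classical \cite{Arr59,KM92}. In restricted languages such choices may be inexpressible, and an acyclicity postulate is usually added \cite{DPW18}. We add no such postulate, and prove the instances of transitivity that we need.

\paragraph{Outline.}
Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:post} states the postulates and the main theorem. The proof has three parts. Section~\ref{sec:revealed} extracts from an operator a relation on sets of comparisons. Section~\ref{sec:threshold} shows that an economical operator has a threshold with many small sets below it and no large ones. Section~\ref{sec:hard} shows that every such threshold is computationally hard. Section~\ref{sec:concrete} presents the positive result, and Section~\ref{sec:conclusion} concludes.

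\section{Preliminaries}\label{sec:prelim}

The items are $[n]=\{1,\dots,n\}$. A \emph{strict partial order} (spo) is a transitive and irreflexive relation, and a \emph{comparison} $(i,j)$ says that $i$ is better than $j$. Transitive closure is denoted by $(\cdot)^+$. Unless stated otherwise, the initial preference $\pi$ is the chain $(1,\dots,n)$, with \emph{direct comparisons} $\delta_\pi=\{(i,i+1)\mid i<n\}$. A \emph{revision operator} $\en$ maps $\pi$ and an spo $o$ to an spo $\pi\en o$. Put
\begin{align*}
\loss(\pi,o)&=|\delta_\pi\setminus(\pi\en o)|,\\
\opt(\pi,o)&=\min\{|\delta_\pi\setminus\delta| : \delta\subseteq\delta_\pi,\ o\cup\delta\text{ is acyclic}\}.
\end{align*}
The operator has \emph{ratio} $\alpha(n)$ if $\loss(\pi,o)\le\alpha(n)\opt(\pi,o)$ for all sufficiently large $n$ and all $o$.

Digraphs are identified with their sets of arcs and may have loops. A \emph{feedback vertex set} is a set of vertices that meets every directed cycle. Logarithms are to base $2$. We use two published results.
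\begin{description}
\item[Sauer--Shelah lemma \cite{Sau72,She72}.] If a set of vectors in $\{0,1\}^t$ has more than $\sum_{i\le a}\binom ti$ members, then it \emph{shatters} some set of more than $a$ coordinates, i.e., it realizes every pattern on them.
\item[H\aa stad's theorem \cite{Has01}.] Every language in $\NP$ reduces in polynomial time to the following task: given a CNF formula with exactly three literals per clause, distinguish the case that it is satisfiable from the case that no assignment satisfies more than $9/10$ of its clauses.
\end{description}
We also use three standard facts. First, the entropy bound on binomial coefficients gives
\begin{equation}\label{eq:binom}
\sum_{i\le t/4}\binom ti\le 2^{0.82t},\qquad \sum_{i\le t/1000}\binom ti\le 2^{t/40}.
\end{equation}
Second, a binomial variable with mean $\mu$ is at most $\mu/2$ with probability at most $e^{-\mu/8}$. Third, if a family of sets is closed under subsets, then the fraction of the $j$-element sets that belong to it does not increase with $j$.

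\section{Postulates and the Impossibility Theorem}\label{sec:post}

We need two postulates, for all spos $o,o_1,o_2$.
\begin{description}
\item[($\ppp{1}$)] $\pi\en o=(o\cup\delta)^+$ for some $\delta\subseteq\delta_\pi$.
\item[($\ppp{34}$)] If $((\pi\en o_1)\cup o_2)^+$ is an spo, then it equals $\pi\en(o_1\cup o_2)^+$.
\end{description}
Postulate $\ppp{1}$ is taken from \cite{HW21}. It says that $o$ is accepted and that no preferences are invented. Postulate $\ppp{34}$ says that a decision is not reopened by further information compatible with it. It is the counterpart of the two supplementary AGM postulates, which in classical logic impose nothing when the expansion is inconsistent.

In the terminology of \cite{HW21}, $\ppp{34}$ consists of $\ppp{4}$ and the consistent case of $\ppp{3}$. That paper imposes these two postulates only on pairs $o_1,o_2$ that it calls coordinated. We impose $\ppp{34}$ without that proviso, and our theorem relies on this. As we now check, the greedy operators meet the requirement.

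Given a linear ranking of $\delta_\pi$, the \emph{greedy operator} goes through the direct comparisons from best to worst, adds each one to $o$ unless it creates a cycle, and takes the transitive closure. These are the decisive operators of \cite{HW21}.\footnote{The procedure in \cite{HW21} starts by adding the comparisons that lie on no cycle. We read this as referring to direct comparisons, as $\ppp{1}$ requires. The step then has no effect on the outcome.}

\begin{proposition}\label{prop:two}
Among the operators satisfying $\ppp{1}$ there is
\begin{enumerate}
\item[(a)] a polynomial-time operator with ratio $n$ that satisfies $\ppp{34}$;
\item[(b)] an operator with ratio $1$ that satisfies $\ppp{34}$;
\item[(c)] a polynomial-time operator with ratio $O(\log n\log\log n)$.
\end{enumerate}
\end{proposition}
\begin{proof}
Fix a linear order on the subsets of $\delta_\pi$, and let $\pi\en o=(o\cup\delta)^+$ for the first $\delta$ with $o\cup\delta$ acyclic. Then $\ppp{34}$ holds: if the first admissible set for $o_1$ is admissible for $(o_1\cup o_2)^+$, it is also the first one there. The lexicographic order induced by a ranking gives its greedy operator, which loses nothing when $\opt=0$. This proves (a). Listing larger sets first proves (b).

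For (c), give weight $n$ to the arcs of $o$ and weight $1$ to those of $\delta_\pi\setminus o$. Delete a feedback arc set whose weight is within a factor $O(\log n\log\log n)$ of the minimum; one can be found in polynomial time \cite{ENSS98}. If it contains an arc of $o$, delete the lighter set $\delta_\pi\setminus o$ instead.
\end{proof}

Our main result says that the exponent in (a) cannot be improved.

\begin{theorem}\label{thm:main}
Let $0<\varepsilon<1$, and let $\en$ satisfy $\ppp{1}$ and $\ppp{34}$ and have ratio $n^{1-\varepsilon}$. Then every language in $\NP$ can be decided in polynomial time with polynomial advice and one call to $\en$. In particular, $\en$ is not computable in polynomial time unless $\NP\subseteq\Ppoly$.
\end{theorem}

In Sections~\ref{sec:revealed}--\ref{sec:hard} we fix an operator $\en$ as in the theorem.

\section{Revealed Preference over Sets of Comparisons}\label{sec:revealed}

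We begin by translating revision into the language of digraphs. Let $n=2m$, and let $e_v=(2v-1,2v)$ for $v\in[m]$. Let $Q$ be the path $1\to2\to\dots\to m$. For a digraph $G$ on $[m]$ put
\[
o_G=\{(2u,2v-1)\mid (u,v)\in G\cup Q\},\qquad f(G)=\{v\mid e_v\notin\pi\en o_G\}.
\]
All pairs in $o_G$ lead from an even item to an odd one, so $o_G$ is an spo. Because of $Q$, it contains every direct comparison other than the $e_v$. We say that $S\subseteq[m]$ \emph{solves} $G$ if $S$ is a feedback vertex set of $G\cup Q$.

\begin{lemma}\label{lem:encode}
For all digraphs $G,H$ on $[m]$:
\begin{enumerate}
\item[(a)] $f(G)$ solves $G$;
\item[(b)] $\loss(\pi,o_G)=|f(G)|$, and $\opt(\pi,o_G)\le|T|$ whenever $T$ solves $G$;
\item[(c)] if $f(G)$ solves $G\cup H$, then $f(G\cup H)=f(G)$.
\end{enumerate}
\end{lemma}
\begin{proof}
A cycle of $o_G\cup\{e_v\mid v\notin S\}$ alternates between pairs $e_v$ and pairs of $o_G$. This relation is therefore acyclic exactly when $S$ solves $G$. By $\ppp{1}$ we have $\pi\en o_G=(o_G\cup\{e_v\mid v\notin f(G)\})^+$, and (a) and (b) follow.

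Under the hypothesis of (c),
\[
((\pi\en o_G)\cup o_H)^+=(o_{G\cup H}\cup\{e_v\mid v\notin f(G)\})^+
\]
is an spo, so by $\ppp{34}$ it equals $\pi\en o_{G\cup H}$. It contains no $e_v$ with $v\in f(G)$, since none of its generating pairs starts at $2v-1$.
\end{proof}

Haret and Wallner compare two comparisons by forcing a choice between them. We do the same for sets. For $S,T\subseteq[m]$, let $G_{S,T}=(S\times T)\cup(T\times S)$. A set solves $G_{S,T}$ exactly when it contains $S$ or contains $T$. Define
\[
S\preceq T\quad\text{if}\quad S\subseteq f(G_{S,T}).
\]
Thus $S\preceq T$ means that the agent is at least as willing to give up $S$ as to give up $T$. Since $G_{S,T}=G_{T,S}$, the relation $\preceq$ is total.

\begin{lemma}\label{lem:pair}
For all $S,T\subseteq[m]$ and every digraph $G$ on $[m]$:
\begin{enumerate}
\item[(a)] if $T$ solves $G$ and $S\subseteq f(G)$, then $S\preceq T$;
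\item[(b)] if $S\preceq T$, $S$ solves $G$ and $T\subseteq f(G)$, then $S\subseteq f(G)$.
\end{enumerate}
In particular, $S'\subseteq S\preceq T$ implies $S'\preceq T$.
\end{lemma}
\begin{proof}
Write $H=G_{S,T}$. In both parts, each of $f(G)$ and $f(H)$ contains $S$ or $T$, and hence contains an endpoint of every arc of $H$. So $f(G)$ solves $G\cup H$. If $f(H)$ solves $G$, then it also solves $G\cup H$, and Lemma~\ref{lem:encode}(c) gives $f(G)=f(G\cup H)=f(H)$.

In (a), we are done if $S\subseteq f(H)$. If instead $T\subseteq f(H)$, then $f(H)$ solves $G$, so $f(H)=f(G)\supseteq S$. In (b), $f(H)\supseteq S$ solves $G$, so $f(G)=f(H)\supseteq S$. The last claim is (a) applied to $S'$, $T$ and the digraph $G_{S,T}$.
\end{proof}

Transitivity is more delicate, because the path $Q$ can interfere with a choice among three sets. The \emph{private part} of one of three sets consists of its elements that lie in neither of the other two.

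\begin{lemma}\label{lem:triple}
The relation $\preceq$ is transitive on $\{S_1,S_2,S_3\}$ if either
\begin{enumerate}
\item[(i)] the three private parts lie in pairwise disjoint intervals of $[m]$, or
\item[(ii)] between any two elements of different private parts there is an element of $S_1\cap S_2\cap S_3$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $A_i$ be the private part of $S_i$, with indices modulo $3$. In case (i), number the sets so that the intervals appear in the order $1,2,3$. Build a digraph $H$ as follows. Include the arc $(u,v)$ whenever $\{u,v\}$ meets all three sets, allowing $u=v$. If all three private parts are nonempty, include also all arcs from $A_i$ to $A_{i+1}$, for each $i$.

Every solution $U$ of $H$ contains some $S_i$. Otherwise pick $u_i\in S_i\setminus U$ for each $i$. If all three are private, they form a triangle. If one of them lies in two of the sets, it forms a $2$-cycle or a loop with the element picked from the third.

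Conversely, each $S_i$ solves $H$. After deleting $S_i$, the only arcs of $H$ that can remain lead from $A_{i+1}$ to $A_{i+2}$, and they are present only if all private parts are nonempty. A remaining cycle would therefore follow $Q$ from some $u\in A_{i+2}$ up to some $v\in A_{i+1}$ without meeting $S_i$. This is impossible under (ii). Under (i), $u<v$ forces $i=2$, and then the nonempty set $A_2\subseteq S_2$ lies between $u$ and $v$.

Now suppose that $S\preceq S'\preceq S''$ holds among the three sets. By Lemma~\ref{lem:pair}(b), if $f(H)$ contains $S''$ then it contains $S'$, and if it contains $S'$ then it contains $S$. We may assume that $S,S',S''$ are distinct, so $f(H)$ contains one of them and hence contains $S$. As $S''$ solves $H$, Lemma~\ref{lem:pair}(a) gives $S\preceq S''$.
\end{proof}

Condition (ii) suggests neutralizing $Q$ by giving up some separating elements in advance. A \emph{pool} consists of a set $Y\subseteq[m]$ and nonempty \emph{pieces} $Z_x\subseteq[m]\setminus Y$, indexed by a linearly ordered set $X$, such that for all $x<x'$ some $y\in Y$ satisfies $\max Z_x<y<\min Z_{x'}$. For $A\subseteq X$ write
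\[
\lift{A}=Y\cup\bigcup_{x\in A}Z_x.
\]
By Lemma~\ref{lem:triple}(ii), $\preceq$ is a total preorder on the sets $\lift{A}$. Given $W\subseteq X$ and $A^*\subseteq X$, we call
\[
\F=\{A\subseteq W\mid\lift{A}\preceq\lift{A^*}\}
\]
a \emph{threshold family} on $W$. It is closed under subsets. The next lemma says that the operator solves an exact search problem for every threshold family.

\begin{lemma}\label{lem:search}
Let $\F$ be a threshold family on $W$. Given its pool and a digraph $K$ on $W$, we can compute, in time polynomial in $m$ and with one call to $\en$, a feedback vertex set $g(K)$ of $K$ with the following property: if some feedback vertex set of $K$ belongs to $\F$, then $g(K)\in\F$.
\end{lemma}
\begin{proof}
Let $G$ have a loop at each element of $Y$, and all arcs from $Z_x$ to $Z_{x'}$ for each $(x,x')\in K$. Put $g(K)=\{x\in W\mid Z_x\subseteq f(G)\}$. A cycle of $K$ avoiding $g(K)$ would lift to a cycle of $G$ avoiding $f(G)$, so $g(K)$ is a feedback vertex set. The loops ensure that $\lift{g(K)}\subseteq f(G)$.

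Let $A\in\F$ be a feedback vertex set of $K$. A stretch of $Q$ that avoids $Y$ cannot lead from one piece to another. Hence a cycle of $G\cup Q$ avoiding $\lift{A}$ would project to a closed walk of $K$ avoiding $A$. So $\lift{A}$ solves $G$, and Lemma~\ref{lem:pair}(a) gives $\lift{g(K)}\preceq\lift{A}\preceq\lift{A^*}$.
\end{proof}

\section{Thresholds of Economical Operators}\label{sec:threshold}

Let $\F$ be a family of subsets of $W$ that is closed under subsets. We call $\F$ \emph{$M$-thin} if no member has more than $|W|/M$ elements. We call it \emph{$M$-rich} if, for some $j$ with $M\le j\le|W|$, it contains at least a fraction $2^{-j/\sqrt M}$ of the $j$-element subsets of $W$.

\begin{example}
If $\preceq$ is lexicographic, an agent willing to give up one piece is also willing to give up all less important pieces together. So a threshold that admits a typical piece admits a large set as well. In contrast, the family of all sets of size at most $M$ in a ground set of size $M^2$ is both $M$-thin and $M$-rich.
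\end{example}

The following lemma is the only place where the ratio of $\en$ is used.

\begin{lemma}\label{lem:threshold}
There is a constant $D$ such that, for every sufficiently large even $M$, there is some $m\le M^D$ for which $\en$ has an $M$-thin and $M$-rich threshold family.
\end{lemma}

The idea is that, otherwise, we can repeatedly trade a set that the agent is willing to give up for a much larger one. Each new set supplies the separators for the next, finer pool.

\begin{proof}
Put $d=\lceil4/\varepsilon\rceil$, $R=M^{3d}$ and $p=M^3/R$. Let $m$ be twice the number of nodes of the complete $R$-ary tree of depth $d$. Then $m\le4R^d\le M^D$ for $D=3d^2+1$. Suppose that, for this $m$, no $M$-rich threshold family is $M$-thin.

\emph{Cheap sets.} Call a set \emph{small} if it has at most $R^2$ elements. Split $[m]$ into two intervals of equal length. They can be named $J$ and $J'$ so that every small $S\subseteq J$ satisfies $S\preceq T$ for some small $T\subseteq J'$. Indeed, if some $S$ violates this under one naming, then by totality that $S$ is a witness for all small sets under the other naming.

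Call $S\subseteq J$ \emph{cheap} if $S\preceq T$ for some small $T\subseteq J'$. Small subsets of $J$ are cheap, and subsets of cheap sets are cheap.

\emph{Random pieces.} Identify $J$ with the nodes of the tree, listed in preorder. Mark each node independently with probability $p$. Let $Z_x=\emptyset$ if $x$ is a leaf. Otherwise, let $Z_x$ consist of all children of $x$ together with the sets $Z_{x'}$ of its marked children $x'$. Thus $Z_x$ consists of proper descendants of $x$, and depends only on marks strictly below $x$.

\emph{Claim.} For each $i=1,\dots,d$ there are a set $X$ of nodes of depth $i$ and a set $Y\supseteq X$ of nodes of depth at most $i$, such that $s=|X|$ is a multiple of $R$, $s\ge R^i/(2M)^{i-1}$, and
\begin{equation}\label{eq:inv}
\Pr\Big[\,Y\cup\bigcup_{x\in X\text{ marked}}Z_x\ \text{ is cheap}\,\Big]\ \ge\ 2^{-ps/M}.
\end{equation}

For $i=1$, let $X=Y$ be the set of children of the root. The set in \eqref{eq:inv} is then $Z_{\mathrm{root}}$, whose expected size is $\sum_{l=1}^dR^lp^{l-1}\le2RM^{3d-3}\le R^2/2$. It is therefore small with probability at least $1/2\ge2^{-ps/M}$.

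Assume the claim for some $i<d$, and put $\rho=2^{-ps/M}$. Let $\omega$ denote the marks at depths greater than $i$. Each $\omega$ determines a pool $(Y,(Z_x)_{x\in X})$, because for $x<x'$ in $X$ the node $x'\in Y$ lies between $Z_x$ and $Z_{x'}$. Call $\omega$ \emph{good} if the event in \eqref{eq:inv} has probability at least $\rho/2$ given $\omega$. Then $\omega$ is good with probability at least $\rho/2$.

Fix a good $\omega$, and split $X$ into its first and second half. Among the sets $A$ that lie within one half and have $\lift{A}$ cheap, choose $A^*$ with $\lift{A^*}$ greatest under $\preceq$. There is at least one candidate, namely $\emptyset$. Let $W$ be a half disjoint from $A^*$, and let $\F=\{A\subseteq W\mid\lift{A}\preceq\lift{A^*}\}$. Then
\[
\F=\{A\subseteq W\mid\lift{A}\text{ is cheap}\}.
\]
The inclusion $\supseteq$ holds by the choice of $A^*$. For $\subseteq$, we have $\lift{A}\preceq\lift{A^*}\preceq T$ for some small $T\subseteq J'$. The private parts of these three sets lie in disjoint intervals, so Lemma~\ref{lem:triple}(i) gives $\lift{A}\preceq T$.

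Next we show that $\F$ is $M$-rich. Since $\omega$ is good, the set of marked nodes of $W$ belongs to $\F$ with probability at least $\rho/2$. Its expected size is $2j$, where $j=ps/4$ is an integer with $M\le j\le|W|$. So it has fewer than $j$ elements with probability at most $e^{-j/4}$. Hence, for large $M$, the fraction of $j$-element subsets of $W$ that lie in $\F$ is at least
\[
\rho/2-e^{-j/4}=2^{-4j/M-1}-e^{-j/4}\ge2^{-j/\sqrt M}.
\]

By our supposition, $\F$ is not $M$-thin. So for every good $\omega$ there is $A\subseteq X$ with $|A|>s/(2M)$ and $\lift{A}$ cheap. There are at most $2^s$ choices of $A$. Consequently, for one fixed $A$ of this size, $\lift{A}$ is cheap with probability at least $\rho2^{-s-1}\ge2^{-2s}$ over $\omega$.

Let $X'$ be the set of children of the nodes in $A$, let $Y'=Y\cup X'$, and let $s'=|X'|=R|A|$. Then $\lift{A}$ is exactly the random set in \eqref{eq:inv} for $X'$ and $Y'$. Moreover $s'\ge Rs/(2M)$, so $ps'/M\ge Ms/2\ge2s$. This proves the claim.

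For $i=d$ the claim yields a cheap set $S$ with $|S|\ge R^d/(2M)^{d-1}\ge R^{d-1}$. Take a small $T$ with $S\preceq T$. By Lemma~\ref{lem:encode}(b), the input corresponding to $G_{S,T}$ has $\loss\ge R^{d-1}$ and $\opt\le R^2$. But $n^{1-\varepsilon}\le(8R^d)^{1-\varepsilon}\le8R^{d-4}<R^{d-3}$, which contradicts the ratio of $\en$.
\end{proof}

\section{From Thresholds to Hardness}\label{sec:hard}

A thin and rich family may have a very irregular boundary, with members of widely differing maximal sizes. We show that it nevertheless behaves like a sharp cardinality bound once its elements are suitably grouped.

A \emph{cell} is a nonempty sequence of nonempty subsets of $W$, called its \emph{blocks}. A set \emph{cuts} a cell if it contains one of its blocks. A collection of cells is \emph{cuttable} if a single member of $\F$ cuts all of them.

We first need an inequality on product spaces, in the spirit of those of Talagrand \cite{Tal95}. It says that an exponentially unlikely event can be nearly attained if each coordinate has a constant number of attempts.

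\begin{lemma}\label{lem:boost}
Let $\Omega$ be a finite set with the uniform distribution, let $\A\subseteq\Omega^h$ be nonempty, and let $L\ge2$. Fill an array of $h$ rows and $k$ columns with independent elements of $\Omega$. Let $\Delta$ be the minimum, over $a\in\A$, of the number of rows $i$ that do not contain $a_i$. Then
\[
\mathbb{E}\,\Delta\le\frac{h+\log(1/\Pr[\A])}{\log L}+h\,e^{-k/(2L)}.
\]
\end{lemma}
\begin{proof}
We use induction on $h$, the case $h=0$ being trivial. For $z\in\Omega$, let $\A_z=\{a\in\Omega^{h-1}\mid(z,a)\in\A\}$ and $\gamma(z)=\Pr[\A_z]/\Pr[\A]$. The function $\gamma$ has mean $1$. We choose $z$ with $\gamma(z)>0$ as a function of the first row, and apply the induction hypothesis to $\A_z$ and the other rows. It suffices to arrange that
\[
\mathbb{E}\Big[\mathbf{1}[z\text{ is not in the first row}]-\frac{\log\gamma(z)}{\log L}\Big]\le\frac1{\log L}+e^{-k/(2L)}.
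\]
If some $z$ has $\gamma(z)\ge L$, we always choose it, and the bracket is at most $0$. Otherwise $\Pr[\gamma\ge1/2]\ge1/(2L)$. So, except with probability at most $e^{-k/(2L)}$, the first row has an entry with $\gamma\ge1/2$. Choosing it makes the bracket at most $1/\log L$. In the remaining case we choose any $z$ with $\gamma(z)\ge1$, and the bracket is at most $1$.
\end{proof}

\begin{lemma}\label{lem:cells}
Fix $D$ and let $M$ be sufficiently large. Let $\F$ be closed under subsets, $M$-thin and $M$-rich, on a set $W$ with $|W|\le M^D$. Then there are integers $r\ge u\ge\sqrt M$ and cells $C_i^0,C_i^1$ for $i\in[r]$, all of whose blocks are pairwise disjoint, such that:
\begin{enumerate}
\item[(a)] every vector in $\{0,1\}^u$ extends to some $x\in\{0,1\}^r$ for which $C_1^{x_1},\dots,C_r^{x_r}$ are cuttable;
\item[(b)] no member of $\F$ cuts more than $r+u/100$ of the $2r$ cells.
\end{enumerate}
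\end{lemma}
\begin{proof}
A random cell of \emph{type} $(q,b)$ has $q$ blocks, each formed by $b$ uniform draws from $W$, all draws being independent. Let $\phi(t,q,b)$ be the probability that $t$ independent cells of this type are cuttable. The value $\phi(t,1,b)$ depends only on $tb$, and a union bound gives
\begin{equation}\label{eq:union}
\phi(t,q,b)\le q^t\,\phi(t,1,b).
\end{equation}
Call a triple $(t,q,b)$ \emph{ample} if
\[
t\ge5\sqrt M,\qquad q\le M^{1/4},\qquad\phi(t,q,b)\ge2^{-t/10}.
\]
Put $\eta=1/1000$, and call the triple \emph{sharp} if $\phi(\lceil(1+\eta)t\rceil,q,b)<8^{-t}$. Fix absolute integer constants $L,k\ge2$ with $4/\log L+e^{-k/(2L)}\le\eta/8$, and let $B=\lceil10\log M\rceil$. We first find a triple that is both ample and sharp.

\emph{Step 1: every ample triple has $tb\le2|W|/M$.}
Suppose not. Call a draw a \emph{repeat} if its value was drawn before, and at most $|W|/M$ distinct values were drawn before. Given the earlier draws, a draw is a repeat with probability at most $1/M$. If $tb$ draws lie in a member of $\F$, then by thinness more than half of them are repeats. Hence $\phi(t,1,b)\le2^{tb}M^{-tb/2}\le(2/\sqrt M)^t$. By \eqref{eq:union}, $\phi(t,q,b)\le(2M^{-1/4})^t<2^{-t/10}$, a contradiction.

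\emph{Step 2: if $(t,q,b)$ is ample and not sharp, and $kq\le M^{1/4}$, then $(t',kq,b)$ is ample for $t'=\lceil(1+\eta/2)t\rceil$.}
Let $h=\lceil(1+\eta)t\rceil\le2t$. Apply Lemma~\ref{lem:boost} with $\Omega=W^{qb}$, the space of cells of type $(q,b)$, and with $\A$ the set of cuttable $h$-tuples. Since $\Pr[\A]\ge8^{-h}$, we get $\mathbb{E}\,\Delta\le\eta h/8\le\eta t/4$. So $\Delta\le\eta t/2$ with probability at least $1/2$.

Concatenating each row gives $h$ independent cells of type $(kq,b)$. A set that cuts an entry of a row cuts the concatenated cell. Thus, with probability at least $1/2$, some $t'$ of these $h$ cells are cuttable. For large $M$ we have $h-t'\le\eta h$, so \eqref{eq:binom} gives $\binom h{t'}\le2^{t'/20}$. By a union bound, $\phi(t',kq,b)\ge2^{-1-t'/20}\ge2^{-t'/10}$.

\emph{Step 3: if $(t,q,b)$ is ample and $B$ divides $b$, then $(tB,1,b/B)$ is ample.}
By \eqref{eq:union},
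\[
\phi(tB,1,b/B)=\phi(t,1,b)\ge(2q)^{-t}\ge M^{-t}\ge2^{-tB/10}.
\]

\emph{Step 4: some ample triple with $b=(\log M)^{O(1)}$ is sharp.}
Let $\ell=\lfloor\log M/(4\log k)\rfloor$. Choose a constant $\kappa$, depending only on $D$, such that $(1+\eta/2)^{\kappa\ell}>M^D$ for all large $M$. Let $j$ witness richness, and put $t_0=\lfloor j/B^\kappa\rfloor$. For large $M$ we have $t_0\ge10j/\sqrt M\ge10\sqrt M$. The values of $t_0B^\kappa$ draws form a set of size at most $j$, which is uniformly distributed given its size. Hence $\phi(t_0,1,B^\kappa)\ge2^{-j/\sqrt M}\ge2^{-t_0/10}$, and $(t_0,1,B^\kappa)$ is ample.

Suppose that no ample triple with $b\le B^\kappa$ is sharp. Then we can perform $\kappa$ rounds, each consisting of $\ell$ applications of Step~2 followed by one application of Step~3. Throughout, $q\le k^\ell\le M^{1/4}$. Step~2 multiplies $tb$ by at least $1+\eta/2$, and Step~3 preserves it. We reach an ample triple with $tb>M^D\ge|W|$, contradicting Step~1.

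\emph{Step 5: choosing the cells.}
Fix an ample and sharp triple $(t,q,b)$ with $b\le B^\kappa$. Draw $2t$ independent cells $C_i^0,C_i^1$, $i\in[t]$, of type $(q,b)$, one after another. We exclude two bad events.

The first is that a member of $\F$ cuts at least $(1+\eta)t$ of the cells. By sharpness, this has probability at most $4^t8^{-t}=2^{-t}$.

The second is that at least $\eta t$ cells are \emph{spoiled}, where a cell is spoiled if one of its draws equals an earlier draw, in the same or an earlier cell. Given the earlier cells, a cell is spoiled with probability at most $qb\cdot2tqb/|W|$. By Step~1 this is at most $4q^2b/M\le4B^\kappa/\sqrt M$, which tends to $0$. So for large $M$ the second event has probability at most $4^t(4B^\kappa/\sqrt M)^{\eta t}\le2^{-t}$.

Let $N\le2^t$ be the number of $x\in\{0,1\}^t$ for which $C_1^{x_1},\dots,C_t^{x_t}$ are cuttable. By ampleness, $\mathbb{E}\,N\ge2^{0.9t}$, and the bad events contribute at most $2$ to this expectation. Hence some outcome avoids both bad events and has $N\ge2^{0.9t}-2>2^{0.82t}$. By \eqref{eq:binom} and the Sauer--Shelah lemma, these $N$ vectors shatter a set of more than $t/4$ coordinates.

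Delete every pair that contains a spoiled cell. There remain $r>(1-\eta)t$ pairs, with pairwise disjoint blocks. Of these, $u\ge t/5\ge\sqrt M$ belong to the shattered set. Numbering them first gives (a). Finally, $(1+\eta)t<r+2\eta t\le r+u/100$ gives (b).
\end{proof}

We can now make the operator decide satisfiability.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We solve the gap problem of H\aa stad's theorem. For formulas with $c$ clauses, choose an even $M\ge9c^2$ with $M=O(c^2)$ that is large enough for Lemmas~\ref{lem:threshold} and~\ref{lem:cells}. These lemmas give a threshold family $\F$ and cells $C_i^0,C_i^1$. The advice consists of $m$, the pool, $W$, $u$ and the cells. It has polynomial size and depends only on $c$.

Given a formula, take the conjunction $\psi$ of $\lfloor u/(3c)\rfloor$ copies of it on disjoint variables. Then $\psi$ has at least $u/6$ clauses and at most $u$ occurrences of literals. Number the occurrences $1,2,\dots$. Cutting $C_i^1$ will mean that occurrence $i$ is true, and cutting $C_i^0$ that it is false. Let $\Gamma$ be the digraph on the $2r$ cells that consists of:
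\begin{itemize}
\item a $2$-cycle on $C_i^0,C_i^1$, for each $i\in[r]$;
\item a $2$-cycle on $C_i^0,C_{i'}^0$, for all occurrences $i,i'$ of complementary literals;
\item a directed triangle on $C_i^1,C_{i'}^1,C_{i''}^1$, for each clause with occurrences $i,i',i''$.
\end{itemize}
The triangles are vertex-disjoint. So every cycle of $\Gamma$ either is one of the triangles or contains both vertices of a listed $2$-cycle. A set of cells is therefore a feedback vertex set of $\Gamma$ exactly when it meets all the listed cycles.

Now define a digraph $K$ on $W$. Within each cell, include all arcs from each block to the next one. For each arc $(C,C')$ of $\Gamma$, include all arcs from the last block of $C$ to the first block of $C'$. A cycle of $K$ passes through every block of each cell that it visits. Hence $A\subseteq W$ is a feedback vertex set of $K$ exactly when the cells cut by $A$ form a feedback vertex set of $\Gamma$.

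Compute $g(K)$ by Lemma~\ref{lem:search}, and accept if and only if it cuts at most $r+u/100$ cells.

Suppose that the formula is satisfiable. Let $x_i$ be the value of occurrence $i$ under a satisfying assignment of $\psi$. By Lemma~\ref{lem:cells}(a), these values extend to some $x\in\{0,1\}^r$ such that one set $A\in\F$ cuts all the cells $C_i^{x_i}$. These cells meet all the listed cycles, so $A$ is a feedback vertex set of $K$. By Lemma~\ref{lem:search}, $g(K)\in\F$, and by Lemma~\ref{lem:cells}(b) we accept.

Conversely, suppose that we accept. The set $g(K)$ cuts at least one cell of each pair, so it cuts both cells of at most $u/100$ pairs. Call occurrence $i$ \emph{selected} if $C_i^0$ is not cut. No two selected occurrences are complementary, so some assignment makes all of them true. Every clause has an occurrence $i$ with $C_i^1$ cut, and $i$ is selected unless both cells of its pair are cut. The assignment thus falsifies at most $u/100$ clauses, which is at most $6\%$ of the clauses of $\psi$. In some copy it satisfies more than $9/10$ of the clauses, as required.
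\end{proof}

\section{A Concrete Operator for All Comparisons}\label{sec:concrete}

Haret and Wallner suggest working with all comparisons of $\pi$, and not only the direct ones. In this \emph{all-comparisons model} we replace $\delta_\pi$ by $\pi$ in the definitions of $\loss$, $\opt$ and the greedy operators, and we replace $\ppp{1}$ by:
\begin{description}
\item[($\Pall$)] $\pi\en o=(o\cup\delta)^+$ for some $\delta\subseteq\pi$.
\end{description}
For a linear order $\lambda$ on $[n]$, let $\tau(\lambda)=|\pi\setminus\lambda|$ be its Kendall distance from $\pi$. Then $\opt(\pi,o)$ is the minimum of $\tau(\lambda)$ over the linear extensions $\lambda$ of $o$. This minimum is $\NP$-hard to compute and, with no postulates imposed, can be approximated within a factor of $2$ \cite{BGH11}.

Ranking the comparisons is not enough in either model.

\begin{proposition}\label{prop:greedy}
In both models, any ratio achieved by a greedy operator is $\Omega(n)$.
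\end{proposition}
\begin{proof}
Let $(a,b)$ be the top-ranked comparison. Partition the other items into sets $U$ and $U'$, and let $o=(U\times\{a\})\cup(\{b\}\times U')$. The greedy operator keeps $(a,b)$, so its result contains $U\times U'$. On the other hand, moving $b$ to the top and $a$ to the bottom of $\pi$ satisfies $o$. This loses at most $4$ direct comparisons, and at most $2n$ comparisons in all.

If $U$ consists of the even items, the greedy operator loses at least $\lfloor n/2\rfloor-2$ direct comparisons. If $U$ is the worse half of the other items, it loses at least $\lfloor(n-2)^2/4\rfloor$ comparisons.
\end{proof}

We obtain a better operator by adjusting the positions of the items numerically. For an spo $o$, consider the isotonic regression problem
\[
c(o)=\min\Big\{\sum_{i=1}^n|x_i-i|\ :\ x\in\mathbb{R}^n,\ x_i\le x_j\text{ for all }(i,j)\in o\Big\}.
\]
The \emph{isotonic operator} returns the linear extension $\lambda$ of $o$ with least $c(\lambda)$. Ties are broken along a fixed enumeration of the comparisons of $\pi$: at the first comparison on which two orders differ, the one that keeps it wins.

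\begin{theorem}\label{thm:iso}
In the all-comparisons model, with a chain as initial preference, the isotonic operator satisfies $\Pall$ and $\ppp{34}$, is computable in polynomial time, and has ratio $4$.
\end{theorem}
\begin{proof}
The operator picks the first linear extension of $o$ in a fixed ordering of all linear orders. If the result for $o_1$ is consistent with $o_2$, then it contains $o_2$, and so it is also the first extension of $(o_1\cup o_2)^+$. This gives $\ppp{34}$.

For $\Pall$, it suffices to show that every direct comparison of the result $\lambda$ lies in $o\cup\pi$. Suppose that $j$ is immediately above $i$ in $\lambda$, with $i<j$ and $(j,i)\notin o$. Swapping the two gives another extension $\lambda'$ of $o$. An optimal vector $x$ for $\lambda$ has $x_j\le x_i$. Exchanging these two values gives a feasible vector for $\lambda'$, and
\[
|x_j-i|+|x_i-j|\le|x_i-i|+|x_j-j|.
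\]
So $c(\lambda')\le c(\lambda)$, and $\lambda'$ wins any tie. This contradicts the choice of $\lambda$.

For computability, note that $c(o)$ is the minimum of $c(\lambda)$ over the linear extensions of $o$. Indeed, $c(o)\le c(\lambda)$ for all of them. Equality holds if $\lambda$ sorts the items by an optimal vector for $o$, breaking ties by any linear extension of $o$. Now go through the comparisons $(i,j)\in\pi$ in the fixed enumeration, starting from $o$. Add $(i,j)$ if the transitive closure is then an spo with value $c(o)$, and add $(j,i)$ otherwise. Each test is a linear program, and by induction each decision agrees with the order returned by the operator.

For the ratio we show that $\tau(\lambda)/2\le c(\lambda)\le2\tau(\lambda)$ for every linear order $\lambda$. These are variants of the inequalities of Diaconis and Graham \cite{DG77}. For the upper bound, let $x_i$ be the position of $i$ in $\lambda$. Then $|x_i-i|$ is at most the number of reversed comparisons that involve $i$.

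For the lower bound, let $x$ be optimal for $\lambda$. If $i<j$ are reversed in $\lambda$, then $x_j\le x_i$, so $(x_i-i)+(j-x_j)\ge j-i$. Charge the pair to $i$ if $x_i-i\ge(j-i)/2$, and to $j$ otherwise. An item $v$ is charged only for partners that lie on the same side of $v$ as $x_v$, at distance at most $2|x_v-v|$. Hence $\tau(\lambda)\le2c(\lambda)$.

Finally, if $\lambda$ is the result and $\lambda^*$ is any linear extension of $o$, then $\tau(\lambda)\le2c(\lambda)\le2c(\lambda^*)\le4\tau(\lambda^*)$.
\end{proof}

The isotonic operator returns a chain, so it can be iterated. It does, however, depend on the initial preference being a chain.

\begin{corollary}\label{cor:spo}
Consider the all-comparisons model with arbitrary spos as initial preferences, and let $0<\varepsilon<1$. Unless $\NP\subseteq\Ppoly$, no polynomial-time operator satisfying $\Pall$ and $\ppp{34}$ has ratio $n^{1-\varepsilon}$ over all initial preferences.
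\end{corollary}
\begin{proof}
Take $\pi=\{e_1,\dots,e_m\}$. Lemma~\ref{lem:encode} holds for this $\pi$ with the same proof. The rest of the proof of Theorem~\ref{thm:main} uses the initial preference only through that lemma.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The AGM postulates are often motivated by minimal change. For a computationally bounded agent that revises by selecting direct comparisons, we have shown that the two aims conflict. Unless $\NP\subseteq\Ppoly$, requiring the supplementary postulates raises the best attainable ratio from polylogarithmic to almost linear. In this sense the greedy operators of Haret and Wallner are nearly optimal among tractable rational operators. When all comparisons of a chain are used and counted, a constant ratio becomes possible, though not by ranking individual comparisons.

Several questions remain. Our reduction uses advice, and we do not know whether $\mathsf{P}\ne\NP$ would suffice. Our bound concerns the worst input for a fixed operator, and does not settle the expected loss of a rational operator drawn at random. The proof also uses $\ppp{1}$, so it leaves open whether an agent could protect its direct comparisons better by adopting preferences that neither source supplies. Finally, the best constant in Theorem~\ref{thm:iso} is unknown.

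\end{document}
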